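# Reserve Prices Are Nearly Minimax among All Truthful Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censored bids leave a seller with upper and lower bounds on the value distribution, and every reserve price may then have positive worst-case regret. A more elaborate auction can collect uncensored bids and use them to price each bidder. We determine how much this can help. Values are independent draws from a regular or monotone hazard rate (MHR) distribution, the seller knows arbitrary pointwise bounds on its CDF, and regret is measured against Myerson's optimal revenue. For one item, we prove that the best deterministic reserve has minimax regret within a universal constant factor of the best truthful mechanism. The factor depends neither on the bounds nor on the number of bidders. For $T$ auctions of $k$ units each, the largest possible factor is $\Theta((kT)^{1/2})$ for regular distributions and $\Theta((kT)^{2/3})$ under MHR. Every censored instance with an unidentified optimal reserve attains these orders with $k+1$ bidders per auction. Near full identification under MHR, the factor tends to one.

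## 1 Introduction

A bid does two jobs. It competes for the item, and it is a sample of demand. A second-price auction with a fixed reserve uses only the first. When the seller knows the value distribution, the second has no value [21]. When she does not, ignoring it looks wasteful.

Censored bids make the issue concrete. Marla, Xu, and Zhou [19] study a seller whose records omit all values below a past reserve. They find the reserve with the smallest worst-case regret and show that further censored records cannot reduce this regret. Their analysis is confined to second-price auctions. Yet the seller could invite bids of every size and set each bidder's price from the other bids [6, 22]. We call these *live bids*. With $n$ bidders, she gets $n-1$ samples of the very distribution that censoring had hidden.

### 1.1 Learning from live bids

Many kinds of evidence besides censored bids confine the CDF to lie between two functions. Examples include sale probabilities at tested prices, confidence bands, and the pointwise bounds obtained from English auctions [13]. We call the set of distributions within such bounds a *band*. This leads to our research questions:

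> *Is the minimax regret of reserve pricing a limit of the seller's information, or only of the auction format? By how much can any truthful mechanism reduce it, and what determines the gain?*

### 1.2 Main results

Let $\Delta$ be the minimax regret of a fixed reserve. Let $D$ be the minimax regret per auction over all truthful mechanisms, which may randomize and use every live bid.

**One item.** For every band of regular or MHR distributions and every $n\ge2$, we have $\Delta\le CD$ with an absolute constant $C$ (Theorem 3.1). The comparison holds band by band, even when both regrets are exponentially small in $n$. It is special to bands: for a set of two MHR distributions, $\Delta/D$ can grow exponentially in $n$ (Example 3.4).

**Several units and repeated auctions.** Suppose the seller runs $T$ auctions of $k$ units each. Theorems 3.1 and 4.2 give the largest value of $\Delta/D$ over all bands and all $n>k$:

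| Shape | One item | $T$ auctions of $k$ units |
|---|---|---|
| Regular | $\Theta(1)$ | $\Theta((kT)^{1/2})$ |
| MHR | $\Theta(1)$ | $\Theta((kT)^{2/3})$ |

The seller sees $nT$ bids, but her gain is limited by the number of units for sale.

**Censored bids.** The frontier of [19] between zero and positive regret is the same for all truthful mechanisms. Up to its sampling error, their plug-in reserve is within a constant factor of every procedure that selects a truthful auction (Corollary 4.1). Near full identification, we find the leading term of $D$ and show that a reserve attains it (Proposition 4.3).

### 1.3 Related work

The closest work is [19], which builds on the minimax treatment of censored data in [7, 15]. It shows that randomizing the reserve gains at most a factor of two, but does not consider prices that depend on live bids. Econometric work on partially identified auctions also chooses among reserves [3, 13, 17]. Our result justifies that restriction, up to a constant, for minimax regret over pointwise bounds.

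Exact optimality of second-price auctions is known under other criteria. Bachrach et al. [4] and Tang and Wang [23] study maximin revenue. Anunrojwong et al. [2] study regret against the highest value. They leave open regret against Myerson's revenue, where their pure saddle-point method does not apply. For approximation ratios to that benchmark, the second-price auction is optimal for two MHR bidders [1] and suboptimal for regular bidders [11]. The optimum for two regular bidders is unknown [14]. Guo et al. [12] bound the worst loss over Kolmogorov balls of a given radius. We know of no earlier comparison with the best mechanism that is uniform over bands and bidder counts.

The exponents $1/2$ and $2/3$ are familiar from pricing with samples [16, 22]. Lower bounds such as those in [16] choose one hard pair of distributions. We must find a hard pair inside every band, however thin, at the scale of that band's regret. Perturbing a given concave function to obtain a local two-point bound follows the approach of [8, 10]. Our chord and tangent constructions extend those of [19]. The mechanism in Theorem 4.2 follows [6, 22], and its MHR analysis is the cube-root argument of [18].

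### 1.4 Organization and notation

Section 2 gives the model. Section 3 bounds the value of live bids, Section 4 treats censored bids, and Section 5 concludes. The appendices contain the proofs. We write $x_+=\max\{x,0\}$, and $x\lesssim y$ when $x$ is at most an absolute constant times $y$.

## 2 Model and Objective

### 2.1 Auction model and revenue

There are $T\ge1$ auctions. Each offers $k\ge1$ identical units to $n>k$ new unit-demand bidders. All values are independent draws from an absolutely continuous distribution $F$ on $[0,\infty)$ with finite mean. Its support is an interval, and its density $f$ is positive in the interior. Write
$$S=1-F,\qquad \pi(p)=pS(p),\qquad \phi(p)=p-S(p)/f(p).$$
The distribution is *regular* if the virtual value $\phi$ is nondecreasing, and *MHR* if $f/S$ is nondecreasing. In both cases $\pi$ is nondecreasing before any maximizer and nonincreasing after it.

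With reserve $r$, each bidder faces the price $\max\{r,Y\}$, where $Y$ is the $k$th highest rival bid. Revenue per auction is $R_F(r)=n\,\mathbb E\,\pi(\max\{r,Y\})$. Hence
$$R_F(s)-R_F(r)=\int_r^s w(S(p))\,d\pi(p),\qquad w(q):=n\,\mathbb P\{\mathrm{Bin}(n-1,q)<k\}.\tag{2.1}$$
Every maximizer of $\pi$ therefore attains $R_F^*:=\max_rR_F(r)$.

### 2.2 Bands and truthful mechanisms

**Definition 2.1 (Band).** Fix one of the two shape classes. A *band* $\mathcal A$ is a nonempty set consisting of all distributions in that class with $F^-\le F\le F^+$ pointwise, for some functions $F^-,F^+$. Set $\beta=1/2$ for the regular class and $\beta=2/3$ for the MHR class.

A mechanism maps all $nT$ reports to payments and allocation probabilities $x_i\in[0,1]$, with at most $k$ units allocated in each auction. It is *truthful* if it is Bayesian incentive compatible and interim individually rational under every $F\in\mathcal A$. This includes all dominant-strategy, individually rational mechanisms, and in particular those that adapt to earlier auctions. Let $\mathrm{Rev}_F(M)$ be the expected revenue of $M$ per auction.

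We use two facts from Myerson's analysis [21]. Total expected revenue is at most $\mathbb E\sum_i\phi(V_i)x_i$. Also, $R_F^*$ is the expected sum of the $k$ largest values of $\phi(V_i)_+$ in one auction.

### 2.3 Minimax regret

**Definition 2.2 (Two minimax regrets).**
$$\Delta:=\inf_{r\ge0}\sup_{F\in\mathcal A}\{R_F^*-R_F(r)\},\qquad D:=\inf_{M\text{ truthful}}\sup_{F\in\mathcal A}\{R_F^*-\mathrm{Rev}_F(M)\}.$$

## 3 The Value of Live Bids

**Theorem 3.1 (Reserves versus all truthful mechanisms).** *There is an absolute constant $C$ such that, for every band, all $n>k\ge1$, and all $T\ge1$,*
$$D\le\Delta\le C\,(kT)^\beta D.$$

### 3.1 Why the bidder count drops out

The weight $w$ in (2.1) halves over any quantile interval of length $2k/n$. This suggests that regret is decided in a window of probability $O(k/n)$. Such a window receives $O(kT)$ live bids, whatever $n$ is. The proof finds two members of the band that differ only in one such window and call for opposite allocations there.

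The difficulty is that the worst cases for a reserve may be far apart and easy to distinguish. We must move their disagreement into one window without leaving the band or losing the scale of the regret. We first treat a price that is too low for one distribution and high enough for another with less demand at that price.

**Proposition 3.2 (Loss from a low reserve).** *Let $F,\tilde F\in\mathcal A$ and $t>0$. Suppose $F(t)\le\tilde F(t)$ and $\pi_{\tilde F}$ is nonincreasing on $[t,\infty)$. Then $R_F(s)-R_F(t)\lesssim(kT)^\beta D$ for all $s\ge t$.*

When demands are ordered the other way, we bound the smaller of the two losses.

**Proposition 3.3 (Opposing losses).** *Let $F,\bar F\in\mathcal A$ with $F\le\bar F$. Let $s$ maximize $\pi_F$, let $t$ maximize $\pi_{\bar F}$, and let $s<r<t$. Then*
$$\min\{R_F(s)-R_F(r),\ R_{\bar F}(t)-R_{\bar F}(r)\}\lesssim(kT)^\beta D.$$

Appendix A proves both propositions and derives the theorem.

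### 3.2 What each assumption carries

**Example 3.4 (A set that is not a band).** Let $k=T=1$ and keep only the two distributions of [19, Example 3.5]. On $[0,1]$ they are
$$F_1(p)=1-e^{-3p/2},\qquad F_2(p)=1-e^{-(2p-1/2)_+},$$
and both have hazard $2$ above $1$. Their unique optimal reserves are $2/3$ and $1/2$. Both CDFs exceed $0.39$ at $1/2$, so (2.1) gives $\Delta\gtrsim n(0.39)^{n-1}$.

Now give a bidder the reserve $2/3$ if some rival bids below $1/4$, and $1/2$ otherwise. This is optimal under $F_2$. Under $F_1$ it errs only if all rivals lie in $[1/4,2/3]$, an interval of probability less than $0.32$. Thus $D\le n(0.32)^{n-1}$, and $\Delta/D\gtrsim1.2^n$.

The shape restriction is also needed. A single distribution whose optimal auction requires ironing has $D=0<\Delta$. Finally, truthfulness excludes mechanisms that ask informed bidders to reveal the distribution itself [9].

## 4 Consequences for Censored Bids

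Let $G$ belong to the chosen shape class, with $0<G(\lambda)<1$ at the historical reserve $\lambda$. The *censored band* consists of all members of the class that equal $G$ on $[\lambda,\infty)$. Put $A=-\log(1-G(\lambda))$, and let $h_0\in(0,\infty)$ be the right hazard of $G$ at $\lambda$.

For $k=1$, the condition for positive regret is known [19, Theorem 3.6 and Proposition 6.1]. For regular distributions, $\Delta>0$ exactly when $\lambda h_0>1$. Under MHR, $\Delta>0$ exactly when $\lambda h_0>1$ and $A<\lambda h_0$. We call these bands *nonidentifiable*.

**Corollary 4.1 (Regret of any learning procedure).** *Let $k=T=1$. Any procedure that selects a truthful mechanism from independent historical records censored at $\lambda$ has worst-case expected regret at least $\Delta/C$ over the censored band.*

Indeed, the records have the same law under every member of the band, so the procedure is itself a randomized truthful mechanism. For comparison, the plug-in reserve of [19, Theorem 5.5] has regret at most $\Delta+O(N^{-2/5})$ from $N$ records. That bound assumes MHR, $\lambda h_0\ge1$, and a twice continuously differentiable density just above $\lambda$.

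**Theorem 4.2 (The exponents are sharp).** *For every nonidentifiable censored band, there is $c>0$ such that, for all $k,T\ge1$ and $n=k+1$,*
$$\Delta\ge c\,(kT)^\beta D>0.$$
*A dominant-strategy mechanism that uses only current and past bids achieves this gain.*

At $A=\lambda h_0$, MHR determines the whole distribution. Close to this case, live bids give no first-order gain.

**Proposition 4.3 (Near full identification).** *Fix $n,k,T,\lambda,h_0$ with $\lambda h_0>1$. For censored MHR bands with $\xi:=\lambda h_0-A\downarrow0$, both $D$ and $\Delta$ equal*
$$\frac{w(1/e)}{8e\,h_0}\,\xi^2\,(1+O(\xi)).$$

Appendix B proves these two results.

## 5 Conclusion

When a seller knows only bounds on a regular or MHR distribution, changing the format of a single-item auction reduces her minimax regret by at most a constant factor. A larger reduction requires more units or more auctions, and adding bidders cannot substitute for them.

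The constant produced by our proof is large, and we do not determine its best value or the exact minimax mechanism. The analysis also assumes independent values from a common distribution. Asymmetric and correlated values remain open.

## A Proofs for General Bands

### A.1 Common coordinates for the two classes

Set $\varepsilon=0$ for the regular class and $\varepsilon=1$ for MHR, so that $\beta=(1+\varepsilon)/(2+\varepsilon)$. Define the *level* $z$ of a price $p$ and the *curve* $\Gamma$ of a distribution by
$$z=F(p),\quad\Gamma(z)=\pi(p)\quad(\varepsilon=0);\qquad z=-\log S(p),\quad\Gamma(z)=p\quad(\varepsilon=1).$$
At level zero we use the lower endpoint of the support. In both cases, posted-price revenue at level $z$ is $e^{-\varepsilon z}\Gamma(z)$, and
$$\psi:=\Gamma'-\varepsilon\Gamma$$
is the negative of the virtual value. The shape condition says that $\Gamma$ is concave, and then $\psi$ is nonincreasing. A larger CDF has a smaller curve.

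Let $\omega(z)$ be the value of $w(S(p))$ at level $z$. By (2.1), raising the reserve from level $a$ to level $b$ gains
$$\int_a^b\omega(z)e^{-\varepsilon z}\psi(z)\,dz.\tag{A.1}$$
A maximizer of $\pi$ has level at most one. For $\varepsilon=1$ and $z>0$, this follows from $z\Gamma'(z^-)\le\Gamma(z)\le\Gamma'(z^-)$.

Call a curve *feasible* if its distribution lies in $\mathcal A$. We use only the following property of bands. A continuous concave function between the minimum and maximum of two feasible curves is feasible, provided its price is strictly increasing in $z$.

The proviso holds for every function built below. By concavity, a price that is constant on an interval stays constant at all higher levels. But at high levels each of our functions is a minimum of feasible curves and, if $\varepsilon=1$, lines of positive slope.

**Lemma A.1 (Decay of the weights).** *For $0<z\le1$, define $\delta(z)\in(0,z)$ by $\omega(z-\delta(z))=\omega(z)/2$. Then $\delta$ is nondecreasing, $\delta(z)\le2ek/n$, and*
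$$\omega(z-y)\le2^{1-y/\delta(z)}\omega(z)\qquad(0\le y\le z).$$

*Proof.* The function $\omega/n$ is the CDF of the $k$th largest of $n-1$ independent uniform ($\varepsilon=0$) or exponential ($\varepsilon=1$) variables. Its density is log-concave, so $\omega$ is log-concave [5]. It is also continuous and strictly increasing, with $\omega(0)=0$. These facts give the monotonicity of $\delta$ and the decay bound.

Next, $w(q)/n=\mathbb P(B>q)$ for $B\sim\mathrm{Beta}(k,n-k)$. Log-concavity and Markov's inequality give
$$w(q+y)/w(q)\le\mathbb P(B>y)\le k/(ny).$$
The survival probabilities at levels $z-\delta(z)$ and $z$ therefore differ by at most $2k/n$. They differ by at least $\delta(z)/e$. ∎

### A.2 A lower bound for all truthful mechanisms

**Lemma A.2 (Two-distribution bound).** *Let $F_0,F_1\in\mathcal A$ have nonpositive virtual values below $\tau$. Suppose $\phi_0\le0\le\phi_1$ on an interval $I\subset(\tau,\infty)$ in both supports. Fix a bidder. Let $P_0,P_1$ be the joint densities of the other $nT-1$ values, and let $E$ be the event that fewer than $k$ of its rivals in its own auction exceed $\tau$. Then*
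$$2D\ge n\int_E\min\{P_0,P_1\}\ \int_I\min\{|\phi_0|f_0,\ \phi_1f_1\}.\tag{A.2}$$
*If also $f_0=f_1$ below $\tau$ and $\chi:=\int\sqrt{f_0f_1}\ge1-1/(nT)$, then*
$$n\int_E\min\{P_0,P_1\}\ge\frac{w(S_0(\tau))}{2e^2}.\tag{A.3}$$

*Proof.* Regret is at least the expected shortfall of virtual surplus from its maximum. This shortfall is nonnegative in every auction. If at most $k$ values in an auction exceed $\tau$, at most $k$ virtual values are positive. The shortfall then equals $\sum_i[\phi(V_i)_+-\phi(V_i)x_i]$, a sum of nonnegative terms. In all cases it is therefore at least
$$\sum_i\mathbf 1\{V_i\in I\}\,\mathbf 1_{E_i}\,[\phi(V_i)_+-\phi(V_i)x_i],$$
where $E_i$ is the event $E$ for bidder $i$. The bracket equals $|\phi_0|x_i$ under $F_0$ and $\phi_1(1-x_i)$ under $F_1$. Adding the two expectations and averaging over auctions gives (A.2).

For (A.3), put $q=S_0(\tau)$, so that $P_0(E)=P_1(E)=w(q)/n$. The density $\sqrt{f_0f_1}/\chi$ puts mass $(1-q)/\chi\ge1-q$ below $\tau$. Under its product law, $E$ thus has probability at least $w(q)/n$. Hence
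$$\int_E\sqrt{P_0P_1}\ge\chi^{nT-1}\,\frac{w(q)}n\ge\frac{w(q)}{en}.$$
By Cauchy–Schwarz, the square of the left side is at most $(2w(q)/n)\int_E\min\{P_0,P_1\}$. ∎

### A.3 Proof of Proposition 3.2

*Step 1: normalization.* We may assume that $s$ maximizes $\pi=\pi_F$ and that the gain $R_F(s)-R_F(t)$ is positive. The hypotheses survive raising $t$ to any $t'\le s$, since
$$\pi_{\tilde F}(t')\le\pi_{\tilde F}(t)\le\pi(t)\le\pi(t').$$
If $t$ is below the support of $F$, raise it to the lower endpoint. The gain is unchanged because $w(1)=0$. Then raise $t$ until $\pi(s)-\pi(t)$ falls to one tenth of its value. Since $w(S(p))$ is nondecreasing in $p$, at least a tenth of the gain remains. Now $\max\pi\le\frac{10}9\pi(t)$. Rescale values so that $t=1$.

Let $a$ be the level of $t$ under $F$. Put $c(y)=\Gamma(a+y)$ and $c_0=c(0)$. Thus $c_0=1-a$ if $\varepsilon=0$, and $c_0=1$ if $\varepsilon=1$.

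For $p\ge1$, the hypotheses give $\tilde S(p)\le S(1)/p$. Under MHR they give $\tilde S(p)\le S(1)e^{1-p}$, because the hazard of $\tilde F$ is at least one there. In either class, the curve of $\tilde F$ at level $a+y$ is therefore at most
$$\Lambda(y):=c_0+\varepsilon y\qquad(y\ge0).$$
So a concave modification of $\Gamma$ above level $a$ is feasible if it lies between $\min\{c,\Lambda\}$ and $c$.

*Step 2: locating the window.* The function $(c(y)-c_0)/y-\varepsilon c(y)$ is continuous, nonincreasing, and eventually negative. It is nonnegative at the point $y_s>0$ corresponding to $s$, where it is at least $\psi((a+y_s)^-)$. Let $\rho\ge y_s$ be its last zero. Define
$$m=\varepsilon c(\rho),\qquad\ell(y)=c_0+my,\qquad g=c-\ell,\qquad z_0=a+\rho.$$
Then $g$ is concave and vanishes at $0$ and $\rho$.

If $\varepsilon=1$, then $m=1/(1-\rho)$. The bound on $\max\pi$ gives $e^{-\rho}/(1-\rho)\le10/9$, so $\rho<1/2$ and $1+\rho\le m\le2$. Concavity gives $1-ma\ge\Gamma(0)\ge0$, that is, $a\le1-\rho$. Thus $z_0\le1$ and $\ell\ge\Lambda$ in both classes. Put
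$$\omega_0=\omega(z_0),\qquad d=\frac{\min\{\delta(z_0),\rho\}}{200},\qquad\nu=\frac{g(\rho-d)}{\rho-d},\qquad\mu=\nu+\varepsilon d.$$

We check that $\mu\le1$. If $\varepsilon=1$, monotonicity of $c$ gives $g(\rho-d)\le md\le2d$. If $\varepsilon=0$ and $\rho\le c_0/2$, monotonicity of the price $c(y)/(c_0-y)$ gives $g(\rho-d)\le c_0d/(c_0-\rho)\le2d$. If $\varepsilon=0$ and $\rho>c_0/2$, then $g\le c_0/9\le2\rho/9$. In each case $\nu\le1/4$.

*Step 3: an upper bound on the gain.* We claim that
$$R_F(s)-R_F(t)\lesssim\omega_0\mu d.\tag{A.4}$$
On $[0,\rho]$ we have
$$\psi(a+y)=g'(y)-\varepsilon g(y)+\varepsilon m(\rho-y)\le g'(y)_++2\varepsilon(\rho-y)$$
and
$$\omega(a+y)\lesssim\omega_0\bigl(1+(\rho-y)/d\bigr)^{-3}.$$
The second bound follows from Lemma A.1 if $d=\delta(z_0)/200$, and from monotonicity if $d=\rho/200$. So the term $2\varepsilon(\rho-y)$ contributes $O(\varepsilon\omega_0d^2)$ to (A.1).

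For the other term, let $y_1\in(0,\rho)$ maximize $g$ and put $j=1+(\rho-y_1)/d$. Concavity gives $g(y_1)\le2j\,g(\rho-d)\le2j\nu\rho$. Also,
$$\frac1{y_1}\int_0^{y_1}\omega(a+y)\,dy\lesssim\frac{\omega_0d}{\rho j^2}.$$
For $y_1\ge\rho/2$, this follows by integrating the weight bound. For $y_1<\rho/2$, bound the average by $\omega(a+y_1)$ and use $1/j\le2d/\rho$. Since $\omega$ is nondecreasing and $g'$ is nonincreasing, Chebyshev's integral inequality gives
$$\int_0^{y_1}\omega(a+y)g'(y)\,dy\le\frac{g(y_1)}{y_1}\int_0^{y_1}\omega(a+y)\,dy\lesssim\omega_0\nu d.$$
This proves (A.4). In particular, $\mu>0$.

*Step 4: two feasible distributions.* For $0<\theta<1$, put $h=\theta^\varepsilon d$ and $\eta=7\theta\mu$. Let $\ell_1(y)=\ell(y)+\theta\nu y/2$ and
$$\begin{aligned}\Psi_0(y)&=\ell_1(y)-2\eta\,(y-\rho+2h)_+,\\ \Psi_1(y)&=\ell_1(y)-\eta\,(y-\rho+3h)_+-\eta\,(y-\rho+h)_+.\end{aligned}$$
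These concave functions satisfy $\Psi_1\le\Psi_0\le\ell_1$ and agree outside the window $(\rho-3h,\rho-h)$. Let $F_i$ have curve $\Gamma$ up to level $a$, followed by $\min\{c,\Psi_i\}$.

By concavity,
$$g(\rho-h)\ge(h/d)\,g(\rho-d)\ge\theta\nu(\rho-h)/2.$$
So $\ell_1\le c$ on $[0,\rho-h]$. The new curves therefore equal $\Psi_i$ there and join $\Gamma$ concavely at level $a$.

For feasibility, it remains to show $\Psi_1\ge\min\{c,\Lambda\}$.

- Suppose $\nu\le\varepsilon d$. Then $\varepsilon=1$, and every slope of $\Psi_1$ is at least $1+\rho-28d\ge1$. Hence $\Psi_1\ge\Lambda$.
- Suppose $\nu>\varepsilon d$, so that $\eta\le14\theta\nu$. On $[\rho-3h,\rho]$,
$$\Psi_1-\ell\ge\theta\nu(\rho-3h)/2-4\eta h\ge\theta\nu(98d-56d)\ge0.$$
Thus $\Psi_1\ge\ell\ge\Lambda$ on $[0,\rho]$. Beyond $\rho$, the slope of $\Psi_1$ is at least $m-28\nu$, while that of $c$ is at most $m-g(\rho-d)/d\le m-199\nu$. Hence $\Psi_1\ge c$ there.

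So $F_0,F_1\in\mathcal A$.

*Step 5: opposite allocations.* Along $\ell_1$, the negative virtual value is
$$\tfrac12\theta\nu(1-\varepsilon y)+\varepsilon m(\rho-y).$$
It lies in $[\theta\mu/4,\,6\theta\mu]$ on the closed window. Let $\tau$ be the common price at $y=\rho-3h$. Let $I$ be the interval of $F_0$-prices for $y\in(\rho-3h,\rho-2h)$.

Both virtual values are negative below $\tau$. On $I$ we have $\phi_0\le-\theta\mu/4$. The virtual value of $F_1$ jumps up by $\eta$ at $\tau$, so $\phi_1\ge\theta\mu$ on $I$. Moreover, $F_0$ gives $I$ probability at least $h/e$, and $w(S_0(\tau))=\omega(z_0-3h)\ge\omega_0/2$.

*Step 6: statistical closeness.* The densities agree outside the price interval $J$ corresponding to the window, which has probability at most $2h$. On $J$,
$$f_i(p)=\frac{\pi_i(p)}{p\,(p-\phi_i(p))},\qquad p\ge1,\qquad|\phi_i(p)|\lesssim\theta\mu\le\theta.$$
The functions $\pi_i$ vary by $O(\theta h)$ on $J$. They agree at $\tau$, where their value is at least $\pi(1)=S(1)$. Here $S(1)\gtrsim h$, since $S(1)>\rho$ if $\varepsilon=0$ and $S(1)\ge1/e$ if $\varepsilon=1$.

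Thus $f_1/f_0=1+O(\theta)$ on $J$ once $\theta$ is below an absolute constant. By Lemma A.1,
$$1-\int\sqrt{f_0f_1}=\tfrac12\int_J\bigl(\sqrt{f_0}-\sqrt{f_1}\bigr)^2\lesssim\theta^2h\lesssim\theta^{2+\varepsilon}k/n.$$
Choose $\theta=\theta_0(kT)^{-1/(2+\varepsilon)}$, with $\theta_0$ an absolute constant small enough that this is at most $1/(nT)$. Lemma A.2 gives
$$D\gtrsim\omega_0\,\theta\mu\,h=\theta^{1+\varepsilon}\omega_0\mu d\gtrsim(kT)^{-\beta}\omega_0\mu d.$$
Together with (A.4), this proves the proposition. ∎

### A.4 Proof of Proposition 3.3

Write $L=R_F(s)-R_F(r)$ and $U=R_{\bar F}(t)-R_{\bar F}(r)$, and assume both are positive. The curves satisfy $\bar\Gamma\le\Gamma$. Let $z_s,z_r$ be the levels of $s,r$ under $F$, and let $\bar z_r,z_0$ be the levels of $r,t$ under $\bar F$. Then
$$z_s<z_r\le\bar z_r\le z_0\le1.$$
Put $\omega_0=\omega(z_0)$, $\delta=\delta(z_0)$, and
$$d=\frac{\min\{\delta,z_0-z_s\}}4,\qquad u=z_0-d,\qquad P=\Gamma(u),\qquad\kappa=\varepsilon P-\frac{\Gamma(z_0)-P}{d}.$$

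*Step 1: bounding $L$.* Concavity gives $0\le-\psi\le\kappa$ on $(z_s,u)$. If $\varepsilon=1$, then $P-\kappa\le\Gamma'(u^-)\le\Gamma'(z_s^+)\le\Gamma(z_s)$. Since $u-z_s\ge3d$,
$$\kappa\ge P-\Gamma(z_s)\ge3d\,\Gamma'(u^-)\ge3d(P-\kappa).$$
Using $d\le1/4$, we obtain in both classes
$$\varepsilon Pd\le\tfrac7{12}\kappa.\tag{A.5}$$
Consequently
$$\int_u^{z_0}(-\psi)=\kappa d+\varepsilon\int_u^{z_0}(\Gamma-P)\le\kappa d+\varepsilon Pd^2\le2\kappa d.$$
Lemma A.1 gives $\int_{z_s}^{z_r}\omega\lesssim\omega(z_r)\min\{\delta,z_0-z_s\}$. Splitting (A.1) at $u$ now yields
$$L\lesssim\kappa d\,\omega(z_r).\tag{A.6}$$
In particular, $\kappa>0$.

*Step 2: a tangent between the curves.* Since $L>0$, posted-price revenue under $F$ is strictly larger at level $u$ than at level $z_0$. At level $z_0$ it is at least $\max\pi_{\bar F}$. Hence $P>\bar\Gamma(u)$, and the minimum
$$m=\min_{0\le z<u}\frac{P-\bar\Gamma(z)}{u-z}$$
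is attained at some $z=u-b$ with $b>0$. The line $\ell(z)=P+m(z-u)$ lies above $\bar\Gamma$ on $[0,u]$ and touches it at $u-b$.

We claim that $\sigma:=m-\varepsilon P\ge0$. If $\varepsilon=0$, this holds because $P\ge\max\bar\Gamma$. If $\varepsilon=1$, then $\bar\Gamma'\ge\bar\Gamma(z_0)=t$ below $z_0$. For $P\le t$, this gives $\bar\Gamma(z)\le P-P(u-z)$ for $z<u$. For $P>t$, it gives
$$\bar\Gamma(z)\le t(1+z-z_0)\le P(1+z-u),$$
using $z_0\le1$. Either way, $m\ge P$.

Let $Q$ be the curve that follows $\bar\Gamma$ up to $u-b$, then $\ell$ up to $u$, and then $\Gamma$. It is concave at $u-b$ by tangency. It is concave at $u$ because $m\ge(P-\Gamma(u-b))/b\ge\Gamma'(u^-)$. It lies between $\bar\Gamma$ and $\Gamma$, so it is feasible. Along $\ell$, its negative virtual value is $\sigma+\varepsilon m(u-z)$.

*Step 3: applying Proposition 3.2.* For $0\le h\le b$, consider the chord of $Q$ over $[u-h,z_0]$. Its virtual value at the left endpoint is
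$$\varepsilon(P-mh)-\frac{\Gamma(z_0)-P+mh}{d+h}=\frac{\kappa d-\sigma h-\varepsilon mh(d+h)}{d+h}.\tag{A.7}$$
This is positive at $h=0$. At $h=b$, the chord's slope is at least $\bar\Gamma'(z_0^-)\ge\varepsilon\bar\Gamma(z_0)\ge\varepsilon\bar\Gamma(u-b)$, so (A.7) is nonpositive. Let $h_*\in(0,b]$ be its first zero, and fix $h=\min\{h_*,\delta/4\}$.

Replace $Q$ by this chord on $[u-h,z_0]$. The result is concave and lies below $Q$. Its posted-price revenue is nonincreasing from level $u-h$ onward. Along the chord, that revenue is at least its value at $z_0$, hence at least $\max\pi_{\bar F}$. So the result lies above $\bar\Gamma$ and is feasible.

Apply Proposition 3.2 to $Q$ and this modification, at their common price at level $u-h$. It bounds the gain under $Q$ from level $u-h$ to level $u$. These levels lie in $[z_0-\delta/2,z_0]$, so (A.1) gives
$$\omega_0B(h)\lesssim(kT)^\beta D,\qquad B(y):=\sigma y+\varepsilon my^2.\tag{A.8}$$

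*Step 4: comparing the losses.* We first show that
$$\kappa d\le5B(y)\qquad(y\ge h_*).\tag{A.9}$$
By (A.7), $\kappa d=B(h_*)+\varepsilon mh_*d$. If $h_*\ge d$, the last term is at most $B(h_*)$. Otherwise, by (A.5), it is at most
$$\sigma h_*+\varepsilon Pd^2\le B(h_*)+\tfrac7{12}\kappa d.$$
Both cases give (A.9), as $B$ is nondecreasing. Three cases remain.

1. Suppose $h=h_*$. Then (A.6) and (A.9) give $L\lesssim\omega_0B(h)$.

2. Suppose $h=\delta/4$ and $u-b>\bar z_r$. Then $y:=z_0-z_r\ge b\ge h_*\ge h$. By (A.6), (A.9), and Lemma A.1,
$$L\lesssim B(y)\,\omega(z_0-y)\lesssim(y/\delta)^2\,2^{-y/\delta}\,\omega_0B(h)\lesssim\omega_0B(h).$$

3. Suppose $h=\delta/4$ and $u-b\le\bar z_r$. On $[u-b,u]$, the function $g=\ell-\bar\Gamma$ is convex, nonnegative, and zero at the left endpoint. Since $b\le1$, we have $g\le g'$ there. Thus $\bar\psi(z)\le\sigma+\varepsilon m(u-z)$ on this interval, and $\bar\psi\le\sigma$ beyond it by monotonicity. Lemma A.1 gives
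$$U\le\int_{\bar z_r}^{z_0}\omega(z)\,[\sigma+\varepsilon m(z_0-z)]\,dz\lesssim\omega_0B(\delta)\lesssim\omega_0B(h).$$

In every case $\min\{L,U\}\lesssim\omega_0B(h)$, and (A.8) finishes the proof. ∎

### A.5 Proof of Theorem 3.1

A reserve auction is truthful, so $D\le\Delta$. For the other bound, fix $0<x<\Delta$. For each $F\in\mathcal A$, the reserves with regret at most $x$ form a nonempty closed interval. Since $R_F\ge0$ and $R_F(r)\to0$ as $r\to\infty$, this interval is either compact or all of $[0,\infty)$. These intervals have no common point, so two of them are disjoint.

Hence there are $F_L,F_U\in\mathcal A$ and a reserve $r$ with regret above $x$ under both. The maximizers of $\pi_L,\pi_U$ satisfy $s_L<r<s_U$. Let $t$ be the first point of $[r,s_U]$ where $\pi_L\le\pi_U$, or $s_U$ if there is none.

If $t<s_U$, Proposition 3.2 applies with $F=F_U$ and $\tilde F=F_L$. So in all cases
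$$R_{F_U}(s_U)-R_{F_U}(t)\lesssim(kT)^\beta D.\tag{A.10}$$
If $t=r$, this gives $x\lesssim(kT)^\beta D$.

If $t>r$, put $\bar F=\max\{F_L,F_U\}$. Its curve is a minimum of feasible curves, so $\bar F\in\mathcal A$. It equals $F_U$ on $[r,t]$, and $t$ maximizes $\pi_{\bar F}=\min\{\pi_L,\pi_U\}$. To see the last claim, note that $\pi_U$ is nondecreasing up to $t$. Beyond $t$, either $t=s_U$ and $\pi_U$ is nonincreasing, or $\pi_L(t)=\pi_U(t)$ and $\pi_L$ is nonincreasing.

Proposition 3.3 and (2.1) now give
$$\min\{x,\ R_{F_U}(t)-R_{F_U}(r)\}\lesssim(kT)^\beta D.$$
Since $R_{F_U}(s_U)-R_{F_U}(r)>x$, adding (A.10) again gives $x\lesssim(kT)^\beta D$. Let $x\uparrow\Delta$. ∎

## B Proofs for Censored Bids

### B.1 Proof of Theorem 4.2

Constants in this proof may depend on the band. For $n=k+1$,
$$w(q)=n(1-q^k)\ge n(1-q).$$
The right side is $n/2$ times the weight for two bidders and one item. By (2.1), $\Delta$ is at least $n/2$ times the minimax regret of that problem, which is positive. Theorem 3.1 then gives $D>0$. It remains to show $D=O(n(nT)^{-\beta})$.

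Since $\lambda h_0>1$, every $\pi_F$ has a maximizer $s\le\lambda$. For a bidder in auction $j$, take the $m=jn-1$ other bids from auctions $1,\dots,j$. Let $\hat S(p)$ be the fraction of them that are at least $p$. Let $\hat r$ be the smallest maximizer of $p\hat S(p)$ on $[0,\lambda]$. Sell to the bidder at price $\max\{\hat r,Y\}$ if its bid exceeds that price.

This mechanism is dominant-strategy truthful and sells at most $k$ units per auction. Unimodality of $\pi$ gives
$$\pi(\max\{s,Y\})-\pi(\max\{\hat r,Y\})\le X:=\pi(s)-\pi(\hat r).$$
It suffices to prove $\mathbb EX=O(m^{-\beta})$, then sum over bidders and average over $j$.

Let $Z(p)=p(\hat S(p)-S(p))$, so that $X\le Z(\hat r)-Z(s)$. The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that
$$\mathbb P(\|\hat S-S\|_\infty>x)\le2e^{-2mx^2}.$$
It gives $\mathbb EX=O(m^{-1/2})$, which settles the regular case.

Under MHR, $\log\pi$ is $\lambda^{-2}$-strongly concave on $(0,\lambda]$, and $\pi(s)\ge\lambda e^{-A}$. Hence
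$$\pi(s)-\pi(p)\ge\frac{e^{-A}(p-s)^2}{4\lambda}\qquad(0\le p\le\lambda).$$
The density is at most $h_0$ on $[0,\lambda]$. So $J_u=[s-u,s+u]\cap[0,\lambda]$ has probability $O(u)$. Condition on the number of samples in $J_u$ and apply the same inequality to those samples. That number has mean and variance $O(mu)$, which gives
$$\mathbb E\sup_{p\in J_u}|Z(p)-Z(s)|^2=O(u/m).$$

If $x\le X\le2x$, then $\hat r\in J_u$ with $u=O(\sqrt x)$, and $Z(\hat r)-Z(s)\ge x$. By Markov's inequality, this has probability $O(x^{-3/2}/m)$. Summing over dyadic ranges gives the same bound for $\mathbb P(X\ge x)$. Therefore
$$\mathbb EX\le m^{-2/3}+\int_{m^{-2/3}}^\infty O(x^{-3/2}/m)\,dx=O(m^{-2/3}).\qquad∎$$

### B.2 Proof of Proposition 4.3

Put $l=1/h_0$ and $u=(1+\xi)/h_0$, with $\xi<1$ small enough that $u<\lambda$. The upper bound refines the argument of [19, Proposition 5.8]. For $p\le\lambda$, the cumulative hazard $H=-\log S$ of any member satisfies
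$$h_0p-\xi\le H(p)\le pH'(p)\le h_0p.$$
Thus $h_0(l-p)\le\pi'(p)/S(p)\le h_0(u-p)$. Every member has an optimum in $[l,u]$, where $S=1/e+O(\xi)$. By (2.1), posting the midpoint gives
$$\Delta\le\Bigl(\frac{w(1/e)}e+O(\xi)\Bigr)\frac{h_0(u-l)^2}8.$$

For the lower bound, take the members whose cumulative hazards on $[0,\lambda]$ are
$$H_0(p)=\max\{p/u,\ h_0p-\xi\},\qquad H_1(p)=(h_0p-\xi)_+.$$
On $I=(l,u)$, their virtual values are $p-u$ and $p-l$, and both densities are $h_0/e+O(\xi)$.

The densities agree above $u$ and differ by $O(\xi)$ on $(\xi/h_0,u)$. The remaining interval has probability $O(\xi)$, so the total variation distance is $O(\xi)$. With $\tau=l$ and $n,T$ fixed, this gives $n\int_E\min\{P_0,P_1\}=w(1/e)+O(\xi)$. Inequality (A.2) yields
$$2D\ge\Bigl(\frac{w(1/e)\,h_0}e-O(\xi)\Bigr)\frac{(u-l)^2}4.$$
Since $u-l=\xi/h_0$ and $D\le\Delta$, the two bounds prove the claim. ∎
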